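\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}
\title{Global convergence of the recursive Riemannian barycentre at a fixed temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global convergence of the recursive barycentre}
\institute{}
\maketitle

\begin{abstract}
Let $M$ be a compact Riemannian manifold, and let $U$ be a continuous function which attains its minimum only at $x^*$. Said and Manton proposed to find $x^*$ by running a Metropolis chain for $P_T\propto\exp(-U/T)$, at a fixed temperature $T$, and averaging its states along geodesics. They left the convergence of this algorithm open. It is proved here that, below a temperature $T_*$, the algorithm converges almost surely to the barycentre of $P_T$, from every initial point. After $k$ steps its mean square error is $O(1/k)$, and it obeys a central limit theorem. The limit is exactly $x^*$ when $U$ is symmetric about $x^*$. On simply-connected symmetric spaces, nothing more is required of $U$. On all other compact manifolds, it is enough that $U$ grow like a power of the distance near $x^*$, and this condition cannot simply be dropped. For a non-degenerate minimum, $T_*$ is explicit, and on symmetric spaces it is polynomial in the dimension. The proof combines an isoperimetric bound on the Laplacian of the variance function with a volume expansion property of geodesic averaging.
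\keywords{Riemannian barycentre \and black-box optimisation \and law of large numbers \and cut locus.}
\end{abstract}

The recursive barycentre of points $z_1,z_2,\ldots$ of a Riemannian manifold is obtained by moving, at step $k$, a fraction $1/k$ of the way towards $z_k$. For independent samples from a distribution $P$, it converges to the barycentre of $P$ in Hadamard spaces~\cite{sturm}, and also when $P$ is supported in a small ball~\cite{adpy}\cite{ohta}. Markov chains in Hadamard manifolds are considered in~\cite{saidmarkov}. All these works rest on convexity of the squared distance.

What happens on a compact manifold, when $P$ has full support? The recursion can then visit every region of the manifold. Its increments are discontinuous across the cut locus, and the variance function always has critical points other than the barycentre. Without convexity, general stochastic approximation results such as~\cite{durmus} only concern approach to critical points. The globally convergent method of~\cite{miclo} changes the recursion, by adding annealed Brownian noise.

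This question is the open problem of Said and Manton~\cite{sm}. They showed that, on a simply-connected compact symmetric space, the barycentre of a low-temperature Gibbs distribution is unique, and equals the global minimiser of a symmetric potential. They then proposed to compute it as the recursive barycentre of a Metropolis chain. Theorem~\ref{th:main}, in Section~\ref{sec:bb}, proves that this works, and extends the method to every compact manifold.

There are two steps. Section~\ref{sec:crit} shows that, at low temperature, the Laplacian of the variance function is very negative at every critical point except the barycentre. Section~\ref{sec:lln} shows that this property yields a law of large numbers for the recursion. Section~\ref{sec:T} gives an explicit temperature threshold. The proofs begin in Section~\ref{sec:proofs}.

\section{Critical points of the variance function}\label{sec:crit}
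Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, with dimension $n$, diameter $D$ and volume element $dz$. Its sectional curvatures lie in $[-\kappa_-^2,\kappa^2]$, and
$$K=2+\kappa_-^2D^2 .$$
Write $f(x,z)=\frac12 d^2(x,z)$. The vector $\Log_xz$ is the initial velocity of a minimising geodesic $[0,1]\to M$ from $x$ to $z$, with some Borel choice when $z\in\Cut(x)$. For $\phi\in C(M)$, put
$$\E_\phi(x)=\int_M f(x,z)\,\phi(z)\,dz .$$
When $\phi$ is a probability density, $\E_\phi$ is its variance function, whose global minimisers are its barycentres. Scalars are identified with multiples of the identity operator.

Let $R_x$ be the set of points joined to $x$ by exactly two minimising geodesics, and conjugate to $x$ along neither. The remaining cut points form a closed set $S_x=\Cut(x)-R_x$. The following result is due to Qiu, Yao and Yu~\cite[Proposition~1]{qyy}, who built on the work of Hotz, Le and Wood~\cite{hlw}.

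\begin{lemma}\label{lem:c2}
For every $\phi\in C(M)$, the function $\E_\phi$ is $C^2$, its gradient is $\nabla\E_\phi(x)=-\int\Log_xz\,\phi(z)\,dz$, and
\begin{equation}\label{eq:hess}
\nabla^2\E_\phi(x)=\int_{M-\Cut(x)}\nabla_x^2f(x,z)\,\phi(z)\,dz-\int_{R_x}\Theta_x(z)\,\phi(z)\,\mathcal H^{n-1}(dz).
\end{equation}
Here, $\mathcal H^{n-1}$ is Hausdorff measure, the operators $\Theta_x(z)\ge0$ do not depend on $\phi$, and both integrals converge absolutely.
\end{lemma}
Since $\nabla^2_xf\le K$ by Hessian comparison, (\ref{eq:hess}) may be written
\begin{equation}\label{eq:nu}
\nabla^2\E_\phi(x)=K\int\phi\,dz-\int\phi\,d\nu_x ,
\end{equation}
where $\nu_x$ is a finite measure with values in the positive semidefinite operators, and $\nu_x(S_x)=0$. Taking $\phi=1$ shows that $A_M=\sup_x\|\nu_x(M)\|$ is finite. Thus,
\begin{equation}\label{eq:bounded}
\|\E_\phi\|_{C^2}\le C\|\phi\|_\infty .
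\end{equation}
If $M$ is homogeneous, then $\E_1$ is constant, so $A_M=K\,\vol(M)$.

The main geometric tool is the next inequality. Say that a probability density $\phi$ \emph{satisfies a Cheeger inequality with constant $h$} if
\begin{equation}\label{eq:cheeger}
h\int\Big|F-\int F\phi\,dz\Big|\,\phi\,dz\le\int|dF|\,\phi\,dz
\end{equation}
for all smooth $F:M\to\mathbb R^n$, where $|dF|$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:key}
Let $\phi$ be a Lipschitz probability density which satisfies (\ref{eq:cheeger}). Put $I=\int|\nabla\phi|\,dz$ and $\sigma_\phi(x)=\int|\Log_xz+\nabla\E_\phi(x)|\,\phi(z)\,dz$. Then, for all $x\in M$,
\begin{equation}\label{eq:key}
\Delta\E_\phi(x)\le nK-\frac{h^2\,\sigma_\phi(x)^2}{nK+DI}.
\end{equation}
\end{lemma}
To see its use, suppose $\phi$ is a single bump of width $s$, so that $h$ and $I$ are of order $1/s$. At a critical point far from the bump, the vectors $\Log_xz$ are long and have mean zero. Hence $\sigma_\phi$ is of order one, and the Laplacian is at most $-c/s$.

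Now, let $U$ be continuous, with unique global minimiser $x^*$, and normalised by $U(x^*)=0$. Let $P_T$ have density $p_T=Z(T)^{-1}e^{-U/T}$, and write $\E_T=\E_{p_T}$. Either of the following hypotheses will be sufficient.
\begin{itemize}
\item[\textbf{(A)}] $M$ is a simply-connected symmetric space.
\item[\textbf{(B)}] There are $\alpha,c_1,c_2>0$ with $c_1d^\alpha(x^*,z)\le U(z)\le c_2d^\alpha(x^*,z)$ for $z$ near $x^*$.
\end{itemize}
A non-degenerate $C^2$ minimum satisfies (B) with $\alpha=2$. Neither hypothesis restricts the other local minima of $U$. Fix $\rho>0$ with
\begin{equation}\label{eq:rho}
2\rho<\mathrm{inj}(M)\quad\mbox{and}\quad 4\kappa\rho\le1,
\end{equation}
so that $B=B(x^*,\rho)$ is convex, and put $U_\rho=\inf_{M-B}U>0$.

\begin{proposition}\label{prop:land}
Assume (A) or (B), and let $\beta>0$. For all small enough $T$,\\[0.1cm]
\textbf{(i)} $\nabla^2\E_T\ge3/4$ on $B$.\\[0.1cm]
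\textbf{(ii)} $\Delta\E_T<-\beta$ at every critical point of $\E_T$ outside $B$.\\[0.1cm]
Under (B), part (ii) holds with $\beta=c\,T^{-1/\alpha}$, for some $c>0$.
\end{proposition}
It follows that $\E_T$ has exactly one local minimum on all of $M$. This is the barycentre $\bar x_T$, and it is the only critical point in $B$. Part (i) is a version of the local convexity proved in~\cite{sm}. The new information is in part (ii).

\section{Convergence of the recursion}\label{sec:lln}
In this section, $P$ is any distribution with a continuous positive density $p$, and $\E=\E_p$. A Markov chain $(z_k)_{k\ge0}$ will be called \emph{admissible} if its kernel is
\begin{equation}\label{eq:kernel}
\Pi(z,dz')=a(z,z')\,dz'+r(z)\,\delta_z(dz'),
\end{equation}
where $a\ge0$ is continuous, $a(z,z)>0$, and $p(z)a(z,z')=p(z')a(z',z)$. Independent sampling is the case $a(z,z')=p(z')$. The recursive barycentres are
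\begin{equation}\label{eq:rec}
\hat x_0=z_0,\qquad \hat x_k=\Exp_{\hat x_{k-1}}\big(k^{-1}\Log_{\hat x_{k-1}}z_k\big).
\end{equation}

\begin{proposition}\label{prop:lln}
Assume that $\E$ has a critical point $\bar x$ with $H=\nabla^2\E(\bar x)>0$, and that $\Delta\E<-\beta<0$ at every other critical point. For any admissible chain, the following hold, with constants which do not depend on $z_0$.\\[0.1cm]
\textbf{(i)} $\hat x_k\to\bar x$ almost surely. More precisely, for each $\delta>0$,
\begin{equation}\label{eq:tail}
\mathbb P\Big(\sup_{j\ge k}d(\hat x_j,\bar x)>\delta\Big)\le C_\delta\,k^{-\beta}.
\end{equation}
\textbf{(ii)} If $\beta\ge1$ and $H>1/2$, then $\mathbb E\,d^2(\hat x_k,\bar x)\le C/k$. Moreover, $\sqrt k\,\Log_{\bar x}\hat x_k$ converges in distribution to $N(0,\Sigma)$, where
\begin{equation}\label{eq:sigma}
(H-\tfrac12)\Sigma+\Sigma(H-\tfrac12)=\Gamma,\qquad
\Gamma=\sum_{j\in\mathbb Z}\mathbb E_P\big[\Log_{\bar x}z_0\otimes\Log_{\bar x}z_j\big],
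\end{equation}
and $\mathbb E_P$ refers to the stationary chain.
\end{proposition}
The unwanted critical points need not be isolated or form a manifold, $\E$ is only known to be $C^2$, and the noise is Markovian and discontinuous in $\hat x_k$. For these reasons, trap avoidance theorems such as~\cite{pemantle}\cite{mhkc} do not apply directly. The proof adapts Rantzer's dual Lyapunov densities for differential equations~\cite{rantzer}. For large $\lambda$, the recursion expands the measure $e^{-\lambda\E}dx$, on average, as long as it stays away from $\bar x$. The total volume is finite, so it cannot stay away for long.

\section{Finding $T_*$}\label{sec:T}
Call $T_*>0$ a \emph{threshold} if (i) and (ii) of Proposition~\ref{prop:land} hold, with $\beta=1$, for all $T\le T_*$. A threshold exists under (A) or (B), and it depends only on $M$ and $U$. For a non-degenerate minimum, one can be written down.

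\begin{proposition}\label{prop:T}
Let $\rho$ satisfy (\ref{eq:rho}). Assume $U$ is $C^2$ on $B$, with $0<\mu_{\min}\le\nabla^2U\le\mu_{\max}$ there. Let $v_\rho$ be the volume of $B\big(x^*,\sqrt{U_\rho/\mu_{\max}}\,\big)$, and
\begin{equation}\label{eq:T12}
T_1=\frac{\mu_{\min}^3\,\rho^4}{1600\,\mu_{\max}^2D^2(nK)^3},\qquad
T_2=\frac{U_\rho}{2\log\big[100\,(A_M+\vol(M)D/\rho)/v_\rho\big]}.
\end{equation}
Then $T_*=\min\{T_1,T_2\}$ is a threshold. For $T\le T_*$, (ii) of Proposition~\ref{prop:land} holds with $\beta=nK\sqrt{T_1/T}$.
\end{proposition}
On a compact symmetric space, simply-connected or not, $K=2$ and $A_M=2\,\vol(M)$. The Bishop--Gromov inequality then gives
$$T_2\ge\frac{U_\rho}{n\log(\mu_{\max}D^2/U_\rho)+2\log(300D/\rho)}.$$
With the other parameters fixed, $T_*$ is therefore of order $n^{-3}$. By comparison, the temperature $T_\delta$ of~\cite{sm}, which ensures only uniqueness and local convexity, carries the factor $(2/\pi)^{2n}(\mu_{\min}/\mu_{\max})^n$. It is not claimed that $T_*$ is optimal, or that it exceeds $T_\delta$ in every instance.

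\section{Black-box optimisation}\label{sec:bb}
The algorithm of~\cite{sm} uses one new value of $U$ at each step. Its inputs are a temperature $T$, a point $\hat x_0=z_0$, and a symmetric proposal density $q(z,z')$. For $k=1,2,\ldots$, it proceeds as follows.
\begin{itemize}
\item[\texttt{(1)}] Draw $z'$ from $q(z_{k-1},\cdot)$.
\item[\texttt{(2)}] With probability $\min\{1,e^{(U(z_{k-1})-U(z'))/T}\}$, set $z_k=z'$. Otherwise, set $z_k=z_{k-1}$.
\item[\texttt{(3)}] Compute $\hat x_k$ from (\ref{eq:rec}).
\end{itemize}

\begin{theorem}\label{th:main}
Assume (A) or (B), and let $T\le T_*$, where $T_*$ is a threshold. Let $q$ be any continuous symmetric proposal density with $q(z,z)>0$ for all $z$. Then, for every initial point,\\[0.1cm]
\textbf{(i)} $\hat x_k$ converges almost surely to $\bar x_T$, the unique barycentre of $P_T$.\\[0.1cm]
\textbf{(ii)} $\mathbb E\,d^2(\hat x_k,\bar x_T)\le C/k$, with $C$ independent of the initial point, and $\sqrt k\,\Log_{\bar x_T}\hat x_k$ is asymptotically normal, with covariance given by (\ref{eq:sigma}).\\[0.1cm]
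\textbf{(iii)} $d(\bar x_T,x^*)\le\frac43\int d(x^*,z)P_T(dz)$. If $U$ is invariant under a set of isometries whose differentials at $x^*$ have no common non-zero fixed vector, then $\bar x_T=x^*$.
\end{theorem}
The theorem is a direct consequence of the preceding propositions. The Metropolis chain is admissible, with $a(z,z')=q(z,z')\min\{1,p_T(z')/p_T(z)\}$. Proposition~\ref{prop:lln} applies with $\beta=1$ and $H\ge3/4$, and gives (i) and (ii). For (iii), strong convexity on $B$ gives $d(\bar x_T,x^*)\le\frac43|\nabla\E_T(x^*)|$. This gradient has norm at most $\int d(x^*,z)P_T(dz)$. Any isometry which preserves $U$ also preserves $x^*$ and $\E_T$, so its differential fixes $\nabla\E_T(x^*)$.

The setting of~\cite{sm} satisfies (A), and geodesic symmetry has differential $-1$ at $x^*$. Thus $\hat x_k\to x^*$ in that setting, including its two examples, principal subspaces and template matching. Through (B), the theorem also covers spaces excluded there, such as real Grassmannians, rotation groups and tori.

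The averaging in line \texttt{(3)} brings a real gain. Since $q$ is bounded, the probability that any of the first $k$ proposals lies within distance $\varepsilon k^{-1/n}$ of $x^*$ is $O(\varepsilon^n)$. For symmetric $U$, the error of $\hat x_k$ is of order $k^{-1/2}$. So, when $n\ge3$, it is asymptotically more accurate than the best point proposed. The constant $C$ does depend on $q$ and $T$, through the mixing of the chain, and may be very large.

Finally, the theorem is false if both (A) and (B) are removed. In particular, uniqueness and local convexity do not by themselves imply convergence.

\begin{proposition}\label{prop:circle}
On $\mathbb R/2\pi\mathbb Z$, there exist an even $C^\infty$ function $U$, with unique global minimiser $0$, and temperatures $T_j\to0$, with the following property. Each $P_{T_j}$ has unique barycentre $0$. However, at $T=T_j$, for every continuous symmetric $q>0$ and every initial point, $\mathbb P(\hat x_k\to0)<1$.
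\end{proposition}

\section{Proof of Lemma \ref{lem:key}}\label{sec:proofs}
Vary a minimising geodesic from $x$ to $z$ by the field $(1-t)\xi+t\eta$, where $\xi$ and $\eta$ are parallel. The second variation of its energy is at most
$$|\xi-\eta|^2+\kappa_-^2D^2\max\{|\xi|^2,|\eta|^2\}\le K(|\xi|^2+|\eta|^2).$$
Hence $f(c(t))-Kt^2/2$ is concave, along every unit-speed geodesic $c$ of $M\times M$. By the smoothing theorem of Greene and Wu~\cite[\S2]{gw}, $f$ is a uniform limit of smooth functions $f_j$ with $\nabla^2f_j\le K_j$ on $M\times M$, where $K_j\to K$.

For a unit vector $u\in T_xM$ and $s>0$, Taylor's formula gives
$$\langle\nabla_xf_j(x,z),u\rangle\ge\frac{f(\Exp_x(su),z)-f(x,z)-2\|f_j-f\|_\infty}{s}-\frac{K_js}{2}.$$
It follows that $\nabla_xf_j(x,z)\to-\Log_xz$ for $z\notin\Cut(x)$. It also follows that $|\nabla_xf_j|$, and likewise $|\nabla_zf_j|$, are bounded by constants $D_j\to D$.

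Fix $x$, and let $F(z)=\nabla_xf_j(x,z)\in T_xM$. The operator $G=K_j-\nabla^2f_j$ on $T_xM\oplus T_zM$ is positive semidefinite, and its off-diagonal block is $-dF$. Summing the inequalities $G_{ab}^2\le G_{aa}G_{bb}$ over this block,
$$|dF|^2\le(nK_j-\Delta_xf_j)(nK_j-\Delta_zf_j).$$
Put $\E^j(x)=\int f_j(x,z)\phi(z)dz$ and $\sigma_j(x)=\int|F-\nabla\E^j(x)|\,\phi\,dz$. Use (\ref{eq:cheeger}), then the Cauchy--Schwarz inequality, and then integration by parts in $z$. This gives
$$h^2\sigma_j(x)^2\le\Big(\int|dF|\,\phi\,dz\Big)^2\le\big(nK_j-\Delta\E^j(x)\big)(nK_j+D_jI).$$
As $j\to\infty$, $\sigma_j\to\sigma_\phi$ pointwise and boundedly, while $\Delta\E^j\to\Delta\E_\phi$ as distributions. Thus, (\ref{eq:key}) holds in the sense of distributions. Both of its sides are continuous, by Lemma~\ref{lem:c2} and dominated convergence, so it holds everywhere. \done

\section{Proofs of Propositions \ref{prop:land} and \ref{prop:T}}
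Two facts will be used with Lemma~\ref{lem:key}. First, if $\phi$ is a continuous probability density and $p_T\ge\theta\phi$, with $\theta>0$, then (\ref{eq:nu}) implies
\begin{equation}\label{eq:mono}
nK-\Delta\E_T\ge\theta\,(nK-\Delta\E_\phi).
\end{equation}
Second, let $\phi=e^{-V}$ on $B(x^*,t)$, where $t\le\rho$ and $V$ is $C^2$, and let $\phi=0$ elsewhere. Then
\begin{equation}\label{eq:BL}
\mathrm{Ric}+\nabla^2V\ge\lambda>0\quad\Longrightarrow\quad\mbox{(\ref{eq:cheeger}) holds with }h=\sqrt\lambda/\pi .
\end{equation}
Indeed, by exhaustion with smaller balls, one may assume $V$ is $C^2$ up to the boundary. The Bakry--Ledoux theorem~\cite{bl}, in its form for convex domains~\cite{milman}, states that the isoperimetric profile of $\phi$ is at least that of $N(0,1/\lambda)$. So, a set of mass $m\le1/2$ has boundary measure at least $\sqrt{2\lambda/\pi}\,m$. The coarea formula then gives, for real-valued $g$,
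$$\int\Big|g-\int g\phi\Big|\,\phi\le2\int|g-\mathrm{median}(g)|\,\phi\le2\sqrt{\pi/(2\lambda)}\int|\nabla g|\,\phi .$$
Apply this to $g=\langle F,X\rangle$, and average over a standard Gaussian vector $X$. Since $\mathbb E|\langle v,X\rangle|=\sqrt{2/\pi}\,|v|$ and $\mathbb E|\nabla g|\le|dF|$, (\ref{eq:BL}) follows.

By (\ref{eq:rho}) and Hessian comparison,
\begin{equation}\label{eq:09}
\nabla_x^2f(x,z)\ge\tfrac12\cot\tfrac12>0.9\qquad\mbox{for }x,z\in B.
\end{equation}
Therefore, for $t\le\rho$, the cutoff $\eta_t(z)=(1-d^2(x^*,z)/t^2)_+$ satisfies
\begin{equation}\label{eq:eta}
\nabla^2(-\log\eta_t)\ge-\nabla^2\eta_t/\eta_t\ge t^{-2}\qquad\mbox{on }B(x^*,t).
\end{equation}

\subsection{Proof of Proposition \ref{prop:land}}
\textbf{Proof of \textit{(i)}\,:} this part needs neither (A) nor (B). If $x\in B$, then $\Cut(x)$ does not meet $B$. So, (\ref{eq:hess}), (\ref{eq:nu}) and (\ref{eq:09}) give
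\begin{equation}\label{eq:local}
\nabla^2\E_T(x)\ge0.9\,P_T(B)-A_M\sup\nolimits_{M-B}p_T .
\end{equation}
Also, $Z(T)\ge e^{-U_\rho/(2T)}\,\vol\{U\le U_\rho/2\}$, whence
\begin{equation}\label{eq:sup}
\sup\nolimits_{M-B}p_T\le e^{-U_\rho/(2T)}\big/\vol\{U\le U_\rho/2\}.
\end{equation}
This tends to $0$ with $T$, which proves (i). Since $\rho$ may be taken arbitrarily small, it also shows that $P_T\to\delta_{x^*}$ weakly. \done\\[0.2cm]
\textbf{Proof of \textit{(ii)} under (A)\,:} let $T_j\to0$, and let $x_j\notin B$ be critical points of $\E_{T_j}$, converging to some $y$. By compactness, it is enough to show that $\Delta\E_{T_j}(x_j)\to-\infty$.

If $x^*\notin\Cut(y)$, then $\Log$ is continuous near $(y,x^*)$, and $0=\nabla\E_{T_j}(x_j)\to-\Log_yx^*\ne0$. Hence $x^*\in\Cut(y)$.

For $z\notin\Cut(x)$ and $v=\Log_xz$, the Jacobi equation of a symmetric space gives $\Delta_xf(x,z)=\sum_{i=1}^n\vartheta_i\cot\vartheta_i$. Here, $\vartheta_i\in[0,\pi)$, and the $\vartheta_i^2$ are the eigenvalues of the curvature operator $R(\cdot,v)v$. Each term is at most $1$. By Crittenden's theorem~\cite{crit}, under (A), the cut point along any geodesic is its first conjugate point. As $(x,z)\to(y,x^*)$, every limit of $v$ is thus a conjugate vector. So $\max_i\vartheta_i\to\pi$, and $\Delta_xf(x,z)\to-\infty$. Since $P_{T_j}\to\delta_{x^*}$, (\ref{eq:hess}) now gives
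$$\Delta\E_{T_j}(x_j)\le\int\Delta_xf(x_j,z)\,P_{T_j}(dz)\to-\infty,$$
as required. \done\\[0.2cm]
\textbf{Proof of \textit{(ii)} under (B)\,:} here, $c$ and $C$ denote positive constants independent of $T$, and $T$ is small. After changing $c_1$ and $c_2$, (B) holds on all of $M$. Put $s=T^{1/\alpha}$. Then $Z(T)$ is comparable to $s^n$, and
$$c\,s^{-n}e^{-c_2(d(x^*,z)/s)^\alpha}\le p_T(z)\le C\,s^{-n}e^{-c_1(d(x^*,z)/s)^\alpha}.$$
Choose $\Lambda$, independent of $T$, so that $B'=B(x^*,\Lambda s)$ has $P_T(M-B')\le\rho/(8D)$. Let $\phi$ be the probability density proportional to $\eta_{2\Lambda s}$. Then $p_T\ge c\phi$ on $M$, $\phi\ge c\,p_T$ on $B'$, and $I\le C/s$. By (\ref{eq:BL}) and (\ref{eq:eta}), one may take $h\ge c/s$.

Let $x\notin B$ be critical for $\E_T$, and put $v=-\nabla\E_\phi(x)$, so $|v|\le D$. Since $\Log_xz$ has mean zero under $P_T$,
$$\int|\Log_xz-v|\,dP_T\ge\max\Big\{|v|,\int d(x,z)\,dP_T-|v|\Big\}\ge\frac12\int d(x,z)\,dP_T\ge\frac{3\rho}8 .$$
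The set $M-B'$ contributes at most $\rho/4$ to the left-hand side. Hence $\sigma_\phi(x)\ge c\rho/8$. Now, (\ref{eq:key}) and (\ref{eq:mono}) give $nK-\Delta\E_T(x)\ge c/s$, which proves (ii) and the last assertion. \done

\subsection{Proof of Proposition \ref{prop:T}}
Write $\mu=\mu_{\min}$ and $L=\mu_{\max}$, and let $T\le T_*$. On $B$ and its boundary, $U\le L\,d^2(x^*,\cdot)/2$. Hence $\sqrt{U_\rho/L}<\rho$ and $\vol\{U\le U_\rho/2\}\ge v_\rho$. Since $T\le T_2$, (\ref{eq:sup}) gives
\begin{equation}\label{eq:small}
A_M\sup\nolimits_{M-B}p_T\le\frac1{100}\quad\mbox{and}\quad P_T(M-B)\le\frac{\rho}{100D}.
\end{equation}
With (\ref{eq:local}), this proves (i) of Proposition~\ref{prop:land}.

For (ii), note that $T\le T_1$ implies
\begin{equation}\label{eq:Tsmall}
nKT/\mu\le\rho^2/100 .
\end{equation}
Let $g=f(\cdot,x^*)$. The field $p_T\nabla g$ points outward on $\partial B$, so the divergence theorem gives $\int_B\langle\nabla g,\nabla U\rangle dP_T\le T\int_B\Delta g\,dP_T\le nKT$. Also, $\langle\nabla g,\nabla U\rangle\ge\mu\,d^2(x^*,\cdot)$ on $B$. Therefore,
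$$m:=\int_Bd^2(x^*,z)\,P_T(dz)\le nKT/\mu\le\rho^2/100 .$$
Put $\theta=\int\eta_\rho\,dP_T$ and $\phi=\eta_\rho\,p_T/\theta$. Then $\theta\ge0.98$ and $p_T\ge\theta\phi$. The three quantities in (\ref{eq:key}) are estimated in turn.\\[0.1cm]
\indent\textbf{First estimate\,:} by (\ref{eq:Tsmall}), $n\kappa_-^2\le\mu/(100T)$. So, (\ref{eq:BL}) applies with $\lambda=0.99\,\mu/T$, and $h^2\ge\mu/(10T)$.\\[0.1cm]
\indent\textbf{Second estimate\,:} since $|\nabla U|\le L\,d(x^*,\cdot)$ on $B$, (\ref{eq:Tsmall}) gives
$$I\le\theta^{-1}\big(L/T+2/\rho^2\big)\sqrt m\le1.04\,L\sqrt{nK/(\mu T)}.$$
Using (\ref{eq:Tsmall}) again, $nK+DI\le1.2\,DL\sqrt{nK/(\mu T)}$.\\[0.1cm]
\indent\textbf{Third estimate\,:} let $x$ be critical for $\E_T$, with $l=d(x,x^*)\ge\rho$. Then $\theta\nabla\E_\phi(x)=\int(1-\eta_\rho)\Log_xz\,dP_T$. By (\ref{eq:small}), this has norm at most $2lm/\rho^2+\rho/100\le0.03\,l$. Hence
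$$\sigma_\phi(x)\ge\int d(x,z)\phi(z)dz-|\nabla\E_\phi(x)|\ge l-\sqrt{m/\theta}-0.04\,l\ge0.85\,\rho .$$
Inserting these estimates into (\ref{eq:key}) and (\ref{eq:mono}),
$$nK-\Delta\E_T(x)>\frac{\mu^{3/2}\rho^2}{20\,DL\sqrt{nKT}}=2nK\sqrt{T_1/T}.$$
Thus $\Delta\E_T(x)<-nK\sqrt{T_1/T}\le-2$. \done

\section{Proof of Proposition \ref{prop:lln}}
Fix $\bar r\in(0,1)$ with $r\le\bar r$. Say that the chain \emph{jumps} at time $k$ if $z_k\ne z_{k-1}$. Since $a$ is bounded below near the diagonal, and $M$ is compact and connected, some power of $\Pi$ satisfies Doeblin's condition. Hence $\Pi^j(z,\cdot)\to P$ in total variation, geometrically and uniformly in $z$~\cite[Theorem~8]{rr}. Decomposing according to the last jump, $\Pi^j(z,dz')=a_j(z,z')dz'+r(z)^j\delta_z(dz')$, where
\begin{equation}\label{eq:aj}
a_j(z,z')=\sum_{i=1}^jr(z')^{j-i}\int\Pi^{i-1}(z,du)\,a(u,z').
\end{equation}
By reversibility, $\int P(du)\,a(u,z')=p(z')(1-r(z'))$. It follows that
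\begin{equation}\label{eq:ajsum}
\sum_{j\ge1}\sup_z\|a_j(z,\cdot)-p\|_\infty<\infty .
\end{equation}

\subsection{Expansion of volume}
For $t\ge0$ and $x\notin\Cut(z)$, put $\Phi_t^z(x)=\Exp_z(e^{-t}\Log_zx)$. This is the forward flow of $-\nabla_xf(\cdot,z)$, and it maps $M-\Cut(z)$ diffeomorphically onto an open subset of itself. For $k\ge2$, almost surely,
$$\hat x_k=\Phi^{z_k}_{t_k}(\hat x_{k-1}),\qquad t_k=\log\frac k{k-1}.$$
For $y$ in the image of $\Phi_t^z$, let $\Psi_t^z(y)$ be its preimage, and $J_t(y,z)$ the Jacobian of $\Psi_t^z$ at $y$. For other $y$, put $\Psi^z_t(y)=y$ and $J_t(y,z)=0$. Liouville's formula and $\Delta_xf\le nK$ give the first of the bounds
\begin{equation}\label{eq:J}
0\le J_t(y,z)\le e^{nKt},\qquad d(\Psi_t^z(y),y)\le Dt .
\end{equation}
The image of the measure $w(x)dx$ under $\Phi^z_t$ has density
$$\mathcal L_t^zw(y)=J_t(y,z)\,w(\Psi_t^z(y)),$$
and $\mathcal L_t^z\mathcal L_s^z=\mathcal L_{t+s}^z$ holds pointwise.

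Fix a positive $C^1$ function $w$, and put $\mathcal D\phi=\mathrm{div}(w\nabla\E_\phi)$. By (\ref{eq:bounded}), $\mathcal D$ is a bounded linear operator on $C(M)$.\\[0.1cm]
\indent\textbf{First claim\,:} as $t\to0$,
\begin{align}
\int|J_t(y,z)-1|\,dz&\to0,\label{eq:L1}\\
\int\big(\mathcal L^z_tw(y)-w(y)\big)\phi(z)\,dz&\le t\,\mathcal D\phi(y)+o(t),\label{eq:one}
\end{align}
uniformly in $y\in M$, and in non-negative $\phi$ belonging to a compact subset of $C(M)$.\\[0.1cm]
\indent\textbf{Proof of first claim\,:} by compactness, it is enough to consider sequences $y_j\to y$, $\phi_j\to\phi$ and $s_j\downarrow0$. For $z\notin\Cut(y)$, $J_{s_j}(y_j,z)\to1$. Then (\ref{eq:L1}) follows by dominated convergence. Next, write
$$\mathcal L_t^zw-w=w\,(J_t-1)+J_t\,(w\circ\Psi_t^z-w).$$
Along the sequence, the last term divided by $s_j$ is bounded, and it tends to $\langle\nabla w(y),\nabla_xf(y,z)\rangle$ for $z\notin\Cut(y)$. Its integral against $\phi_j$ therefore tends to $\langle\nabla w,\nabla\E_\phi\rangle(y)$. In view of (\ref{eq:nu}), it remains to show
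\begin{equation}\label{eq:liminf}
\liminf_j\frac1{s_j}\int\big(e^{nKs_j}-J_{s_j}(y_j,z)\big)\phi_j(z)\,dz\ge\int\phi\;d(\mathrm{tr}\,\nu_y).
\end{equation}
The set $S_y$ is closed and $\nu_y(S_y)=0$. So, the right-hand side is the supremum of $\int\psi\,d(\mathrm{tr}\,\nu_y)$, over smooth $\psi\ge0$ whose support avoids $S_y$, and which satisfy $\psi<\phi$ on this support. For such $\psi$, eventually $\psi\le\phi_j$. The factor in parentheses is non-negative, by (\ref{eq:J}). Hence it suffices to prove
\begin{equation}\label{eq:smooth}
F(y_j,s_j)=\int\psi\,dz+s_j\Delta\E_\psi(y)+o(s_j),\quad\mbox{where }F(x,t)=\int J_t(x,z)\psi(z)\,dz .
\end{equation}
By a partition of unity, assume $\psi$ is supported close to a point $z^o\notin S_y$. It will be shown that $F$ is smooth for $x$ near $y$ and small $t\ge0$. This is clear if $z^o\notin\Cut(y)$.

If $z^o\in R_y$, the two minimising geodesics continue to smooth families near $(y,z^o)$, by the inverse function theorem. Let $f_1,f_2$ be their energies. Near $(y,z^o)$, $f=\min(f_1,f_2)$, and the cut locus is $\{f_1=f_2\}$. Also, $\nabla_z(f_1-f_2)\ne0$, since the two terminal velocities differ. Let $\Psi^i_t(x,z)$ be the local flow of $\nabla_xf_i(\cdot,z)$, with Jacobian $J^i_t(x,z)$. Its flow lines lie along the geodesics of the $i$th family. Thus, it provides the preimage of $x$ under $\Phi^z_t$ exactly when the $i$th family is the unique minimiser at $\Psi^i_t(x,z)$. As $\Phi_t^z$ is injective, this happens for at most one $i$, and
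$$J_t(x,z)=\sum_{i=1}^2J^i_t(x,z)\,\mathbf 1\big\{(f_i-f_{3-i})(\Psi^i_t(x,z),z)<0\big\}.$$
The function inside each indicator is a submersion in $z$, and is smooth in all variables. Using it as the first coordinate of integration makes the domain independent of $(x,t)$. So $F$ is smooth.

Finally, $F(x,0)=\int\psi\,dz$. For a smooth test function $u$ supported near $y$,
$$\int u(x)F(x,t)\,dx=\iint u(\Phi^z_t(x))\,\psi(z)\,dx\,dz .$$
The derivative of the right-hand side at $t=0$ is $-\int\langle\nabla u,\nabla\E_\psi\rangle=\int u\,\Delta\E_\psi$. Hence $\partial_tF(x,0)=\Delta\E_\psi(x)$ near $y$, and (\ref{eq:smooth}) follows. \done\\[0.2cm]
\indent The dependence between samples is handled next. For bounded Borel $u\ge0$ on $M\times M$, define
$$\mathcal Q_tu(y,z)=\int\Pi(z,dz')\;\mathcal L_t^{z'}[u(\cdot,z')](y).$$
Suppose the law of $(\hat x_{k-1},z_k)$, restricted to an event determined by $z_0,\ldots,z_k$, has density at most $u$ with respect to $dy\,P(dz)$. By reversibility, the law of $(\hat x_k,z_{k+1})$, restricted to the same event, has density at most $\mathcal Q_{t_k}u$. Below, $w$ is regarded as a function of $(y,z)$ which depends only on $y$.\\[0.1cm]
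\indent\textbf{Second claim\,:} for each $\varepsilon>0$, there exist $\ell$ and $k_0$ such that, for $k\ge k_0$ and all $y,z$,
\begin{equation}\label{eq:block}
\mathcal Q_{t_{k+\ell}}\cdots\mathcal Q_{t_{k+1}}w(y,z)\le w(y)+\frac\ell k\big(\mathcal Dp(y)+\varepsilon\big).
\end{equation}
\indent\textbf{Proof of second claim\,:} fix $\ell$, and let $k\to\infty$. All estimates will be uniform in $y,z$. Let $\zeta_0=z,\zeta_1,\ldots,\zeta_\ell$ be a chain with kernel $\Pi$. Put $s_i=t_{k+\ell+1-i}$, so that $s_i\le1/k$ and $ks_i\to1$. Define
$$y_0=y,\qquad y_i=\Psi_{s_i}^{\zeta_i}(y_{i-1}),\qquad W_i=\prod_{j=1}^iJ_{s_j}(y_{j-1},\zeta_j).$$
The left-hand side of (\ref{eq:block}) equals $\mathbb E[W_\ell\,w(y_\ell)]$. Let $\tau\le\ell$ be the number of steps before the first jump. In the definition of $W_i$, replace each factor with $j\le\tau$ by its upper bound $e^{nKs_j}$. With this modification, it is enough to bound $\mathbb E\,G_\ell$, where $G_i=W_i\,w(y_i)$.

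Call $[i,j]$ a \emph{run} if the chain jumps at $i$, does not jump at $i+1,\ldots,j$, and either $j=\ell$ or it jumps at $j+1$. By the semigroup property,
\begin{equation}\label{eq:tele}
G_\ell=G_\tau+\sum_{\mathrm{runs}\ [i,j]}W_{i-1}\,\big(\mathcal L^{\zeta_i}_{s_i+\cdots+s_j}w-w\big)(y_{i-1}).
\end{equation}
Since $\mathbb E\tau\le(1-\bar r)^{-1}$, (\ref{eq:J}) gives $\mathbb E\,G_\tau\le w(y)+C/k$ for $k\ge\ell$, with $C$ independent of $\ell$.

Given $\zeta_0,\ldots,\zeta_{i-1}$, the probability that $[i,j]$ is a run with $\zeta_i\in dz'$ is $b_{ij}(\zeta_{i-1},z')dz'$. Here,
$$b_{ij}(u,z')=a(u,z')\,r(z')^{j-i}\,(1-r(z')),$$
with the last factor omitted if $j=\ell$. The functions $b_{ij}(u,\cdot)$ form a compact subset of $C(M)$. By (\ref{eq:one}), the expected contribution of $[i,j]$ to (\ref{eq:tele}) is at most
$$\frac{j-i+1}k\;\mathbb E\Big[W_{i-1}\;\mathcal D\big[b_{ij}(\zeta_{i-1},\cdot)\big](y_{i-1})\Big]+o(1/k).$$
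In this expression, $y_{i-1}$ can be replaced by $y$, because the functions $\mathcal D[b_{ij}(u,\cdot)]$ are equicontinuous. Also, $W_{i-1}$ can be replaced by $1$. Indeed, apart from the modified factors, which tend to $1$, it has one bounded factor $J$ for each earlier run. The value of the chain on such a run has bounded conditional density, so this factor tends to $1$ in $L^1$, by (\ref{eq:L1}).

For $i\le m\le\ell$, $\sum_{j=m}^\ell b_{ij}(u,z')=a(u,z')r(z')^{m-i}$. Hence, by (\ref{eq:aj}) and (\ref{eq:ajsum}),
$$\sum_{i\le j}(j-i+1)\,\mathbb E\,b_{ij}(\zeta_{i-1},\cdot)=\sum_{m=1}^\ell a_m(z,\cdot)=\ell p+O(1),$$
where $O(1)$ is bounded in $C(M)$, independently of $\ell$. It follows that
$$\mathbb E\,G_\ell\le w(y)+k^{-1}\big(\ell\,\mathcal Dp(y)+C+o(1)\big),$$
with $C$ independent of $\ell$. To conclude, choose $\ell>2C/\varepsilon$, and then $k_0$. \done\\[0.2cm]
\indent\textbf{Third claim\,:} let $O$ be an open neighbourhood of $\bar x$. There exists $\beta_1>\beta$ such that, for large $m$ and all $N\ge m$,
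\begin{equation}\label{eq:escape}
\mathbb P\big(\hat x_k\notin O\mbox{ for all }m\le k\le N\big)\le C\,m^{nK+\beta_1}N^{-\beta_1}.
\end{equation}
\indent\textbf{Proof of third claim\,:} since $\bar x$ is an isolated critical point, the other critical points form a compact set. So, $\Delta\E<-\beta_2$ on this set, for some $\beta_2>\beta$. Take $w=e^{-\lambda\E}$. For large $\lambda$,
$$\mathcal Dp=w\,\big(\Delta\E-\lambda|\nabla\E|^2\big)\le-\beta_2\,w\qquad\mbox{on }M-O.$$
Let $\beta<\beta_1<\beta_2$, and apply (\ref{eq:block}) with $\varepsilon=(\beta_2-\beta_1)\min w$. For $k\ge k_0$ and $y\notin O$,
\begin{equation}\label{eq:contract}
\mathcal Q_{t_{k+\ell}}\cdots\mathcal Q_{t_{k+1}}w(y,z)\le\Big(1-\frac{\beta_1\ell}k\Big)w(y)\le\Big(\frac k{k+\ell}\Big)^{\beta_1}w(y).
\end{equation}
An initial bound on the density is still needed. Let $m\ge k_0$. For $m<i\le j$, let $\Omega_{ij}$ be the event that the first two jumps after time $m$ occur at $i$ and $j+1$. These events exhaust the probability space, up to a null set.

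On $\Omega_{ij}$, the point $\hat x_j$ lies a fraction $(j-i+1)/j\ge1/j$ of the way from $\hat x_{i-1}$ to $z_i$. In other words, $\hat x_j=\Phi_t^{\hat x_{i-1}}(z_i)$, with $e^t\le j$. Condition on the past up to time $i-1$, and use (\ref{eq:J}) and the boundedness of $a$, $1/p$ and $1/w$. This shows that the law of $(\hat x_j,z_{j+1})$, restricted to $\Omega_{ij}$, has density at most $C\,\bar r^{\,j-m}j^{nK}w$.

Now apply (\ref{eq:contract}) repeatedly, restricting to $\{\hat x_k\notin O\}$ at each of the times $k=j+\ell,j+2\ell,\ldots$ which do not exceed $N$. The event in (\ref{eq:escape}), intersected with $\Omega_{ij}$, thus has probability at most
$$C\,\bar r^{\,j-m}j^{nK}(j/N)^{\beta_1}.$$
This bound also holds if $j+\ell>N$, since $j/N$ is then bounded below. Summing over $i$ and $j$ gives (\ref{eq:escape}). \done

\subsection{Behaviour near the barycentre}\label{sec:local}
The rest of the proof uses the Poisson equation method~\cite{bmp}, with some care because $\Log$ is discontinuous. Let $\chi:M\to T_{\bar x}M$ be smooth, and equal to $\Log_{\bar x}$ near $\bar x$. Put
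$$g_x(z)=d\chi_x(\Log_xz),\qquad\bar g(x)=\int g_x\,dP=-d\chi_x(\nabla\E(x)),$$
and $\hat g_x=\sum_{j\ge0}(\Pi^jg_x-\bar g(x))$. These functions are uniformly bounded, and $\hat g_x-\Pi\hat g_x=g_x-\bar g(x)$. With $\psi_z=\sum_{j\ge1}(a_j(z,\cdot)-p)$,
\begin{equation}\label{eq:poisson}
\Pi\hat g_x(z)=\frac{r(z)}{1-r(z)}\,g_x(z)-d\chi_x\big(\nabla\E_{\psi_z}(x)\big).
\end{equation}
The second term is Lipschitz in $x$, uniformly in $z$, by (\ref{eq:bounded}) and (\ref{eq:ajsum}). The first term need not be. However, $\hat x_k$ lies on a minimising geodesic from $\hat x_{k-1}$ to $z_k$. So, $\Log_{\hat x_k}z_k$ is $(1-1/k)$ times the parallel transport of $\Log_{\hat x_{k-1}}z_k$. Hence
$$\Pi\hat g_{\hat x_k}(z_k)-\Pi\hat g_{\hat x_{k-1}}(z_k)=O(1/k).$$
Here and below, the constants in $O(\cdot)$ are deterministic. Define
$$Y_k=\chi(\hat x_k)+k^{-1}\,\Pi\hat g_{\hat x_k}(z_k),\qquad\xi_k=\hat g_{\hat x_{k-1}}(z_k)-\Pi\hat g_{\hat x_{k-1}}(z_{k-1}).$$
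The $\xi_k$ are bounded martingale differences. By Taylor's formula, $\chi(\hat x_k)=\chi(\hat x_{k-1})+k^{-1}g_{\hat x_{k-1}}(z_k)+O(k^{-2})$. Therefore,
\begin{align}
Y_k&=Y_{k-1}+k^{-1}\big(\bar g(\hat x_{k-1})+\xi_k\big)+O(k^{-2}),\label{eq:Y}\\
|Y_k|^2&=|Y_{k-1}|^2+2k^{-1}\langle\chi,\bar g\rangle(\hat x_{k-1})+2k^{-1}\langle Y_{k-1},\xi_k\rangle+O(k^{-2}).\label{eq:Y2}
\end{align}
Near $\bar x$, $\bar g=-H\chi+o(|\chi|)$. Fix $b\in(0,1)$ with $b<H$. For all small $\delta$,
\begin{equation}\label{eq:drift}
\chi=\Log_{\bar x}\quad\mbox{and}\quad\langle\chi,\bar g\rangle\le-b|\chi|^2\qquad\mbox{on }B(\bar x,3\delta).
\end{equation}
\textbf{Proof of \textit{(i)}\,:} let $m$ be large, and $X_j=\sum_{k=m+1}^j2k^{-1}\langle Y_{k-1},\xi_k\rangle$. Let $F_m$ be the event that the recursion is in $B(\bar x,\delta)$ at some time $i\ge m$, and later leaves $B(\bar x,2\delta)$. If $j$ is the first exit time after $i$, then (\ref{eq:Y2}) and (\ref{eq:drift}) give
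$$3\delta^2\le|\chi(\hat x_j)|^2-|\chi(\hat x_i)|^2\le X_j-X_i+O(1/m).$$
Thus $\sup_j|X_j|\ge\delta^2$ on $F_m$. By the maximal Azuma--Hoeffding inequality,
\begin{equation}\label{eq:trap}
\mathbb P(F_m\,|\,z_0,\ldots,z_m)\le2e^{-cm}.
\end{equation}
Apply (\ref{eq:escape}) with $O=B(\bar x,\delta)$ and $m=\lceil N^\gamma\rceil$, where $\gamma=(\beta_1-\beta)/(nK+\beta_1)$. Together with (\ref{eq:trap}), it gives
$$\mathbb P\Big(\sup_{j\ge N}d(\hat x_j,\bar x)>2\delta\Big)\le CN^{-\beta}+2e^{-cN^\gamma}.$$
This proves (\ref{eq:tail}), and so almost sure convergence. \done\\[0.2cm]
\textbf{Proof of \textit{(ii)}\,:} now take $b>1/2$. By (\ref{eq:tail}), $\hat x_{k-1}$ lies outside the ball in (\ref{eq:drift}) with probability $O(1/k)$. Taking expectations in (\ref{eq:Y2}),
$$\mathbb E|Y_k|^2\le(1-2b/k)\,\mathbb E|Y_{k-1}|^2+Ck^{-2}.$$
Since $2b>1$, induction gives $\mathbb E|Y_k|^2=O(1/k)$. Using (\ref{eq:tail}) once more, $\mathbb E\,d^2(\hat x_k,\bar x)=O(1/k)$.

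For each $\varepsilon>0$, $|\bar g+H\chi|\le\varepsilon\,d(\cdot,\bar x)+C_\varepsilon d^2(\cdot,\bar x)$ on $M$. So (\ref{eq:Y}) becomes
$$Y_k=(1-H/k)Y_{k-1}+(\xi_k+e_k)/k,\qquad\mathbb E|e_k|=o(k^{-1/2}).$$
For $k\ge m$, with $m$ large and fixed, put $A_{N,k}=\prod_{j=k+1}^N(1-H/j)=(k/N)^H(1+O(1/k))$. Then
$$\sqrt N\,Y_N=\sqrt N A_{N,m}Y_m+\sqrt N\sum_{k=m+1}^Nk^{-1}A_{N,k}\,e_k+\sqrt N\sum_{k=m+1}^Nk^{-1}A_{N,k}\,\xi_k .$$
As $\|A_{N,k}\|\le C(k/N)^b$, the first two terms tend to $0$ in $L^1$. The third is a sum of martingale differences, each bounded by $CN^{1/2-b}$.

The conditional covariance of $\xi_k$ is $\Gamma(\hat x_{k-1},z_{k-1})$, where the function
$$\Gamma(x,z)=\Pi(\hat g_x\otimes\hat g_x)(z)-\Pi\hat g_x(z)\otimes\Pi\hat g_x(z)$$
is bounded. By (\ref{eq:kernel}) and (\ref{eq:poisson}), $\Gamma(x,z)\to\Gamma(\bar x,z)$ as $x\to\bar x$, uniformly for $z$ in compact subsets of $M-\Cut(\bar x)$. Since $P(\Cut(\bar x))=0$, part (i) and the ergodic theorem show that the Ces\`aro means of these covariances converge almost surely to $\int\Gamma(\bar x,z)P(dz)$. This is the usual Poisson equation expression for the asymptotic covariance $\Gamma$ in (\ref{eq:sigma}). By summation by parts, the total conditional covariance of the third term tends to
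$$\Sigma=\int_0^1s^{H-1}\,\Gamma\,s^{H-1}\,ds,$$
which solves (\ref{eq:sigma}). The martingale central limit theorem~\cite[Corollary~3.1]{hh} gives $\sqrt N\,Y_N\to N(0,\Sigma)$ in distribution. Finally, almost surely, $Y_N=\Log_{\bar x}\hat x_N+O(1/N)$ for all large $N$. \done

\section{Proof of Proposition \ref{prop:circle}}
Let $P$ have an even continuous density $p$ on $(-\pi,\pi]$, and let $0<x<\pi$. Then $-\Log_{\pi+x}z$ equals $x-z+\pi$ for $z>x$, and $x-z-\pi$ for $z<x$. Hence (compare~\cite{hotz}),
\begin{equation}\label{eq:circle}
\E'(\pi+x)=x-\pi P([-x,x]),\qquad\E''(\pi+x)=1-2\pi p(x).
\end{equation}
Put $u_1=1/10$, $u_{j+1}=u_j^3$ and $\varepsilon_j=e^{-1/u_{j+1}}$. Define an even function by $U(0)=0$, $U=\varepsilon_1^2$ on $[u_1,\pi]$, and
$$U=\varepsilon_j^2\ \mbox{ on }[u_j,2u_j],\qquad U=\varepsilon_j\ \mbox{ on }I_j=[3u_{j+1},u_j/2].$$
Join consecutive plateaus by rescaled copies of one smooth monotone step function. Every derivative of $U$ tends to $0$ at the origin, so $U$ is $C^\infty$. Also, $U>0$ away from $0$.

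Take $T_j=\varepsilon_j^2$, keeping only large $j$. Since $\E_{T_j}\to f(\cdot,0)$ uniformly, all barycentres lie in $B$. By (\ref{eq:local}), (\ref{eq:sup}) and symmetry, $0$ is the only one.

Outside $[-3u_j,3u_j]$, $U\ge\varepsilon_{j-1}^2$, and this region contributes $o(u_j)$ to $Z(T_j)$. Hence $Z(T_j)$ is comparable to $u_j$. On $[-2u_{j+1},2u_{j+1}]$, $U\le\varepsilon_{j+1}\le T_j$. Therefore, $P_{T_j}([-3u_{j+1},3u_{j+1}])$ is comparable to $u_{j+1}/u_j=u_j^2$. Moreover, $\sup_{I_j}p_{T_j}\to0$. By (\ref{eq:circle}), $\E_{T_j}'$ is negative at the left end of $\pi+I_j$ and positive at its right end, while $\E_{T_j}''>0$ throughout. So, this interval contains a non-degenerate local minimum $y$.

The proof of (\ref{eq:trap}) in Section~\ref{sec:local} used only that $\bar x$ is a non-degenerate local minimum. It therefore applies to $y$. Choose $\delta$ small, and $m$ so large that $2e^{-cm}<1$. Since $q>0$, with positive probability all of $z_1,\ldots,z_m$ lie in the arc $B(y,\delta)$. In that case $\hat x_m$ lies there too, because $\hat x_1=z_1$ and the arc is convex. By (\ref{eq:trap}), the recursion then has positive conditional probability of remaining in $B(y,2\delta)$ forever. \done

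\end{document}
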